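# ON THE PRICE OF SETTLING IN ONE-DIMENSIONAL INTEGER STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. NOTATION AND STANDING ASSUMPTIONS

$\mathfrak M$ will be the class of strictly increasing functions $M:\mathbb Z\to\mathbb R$ such that, for some integer $\theta'$,
$$M(\theta')<0<M(\theta'+1),\qquad |M(\theta')|\ne|M(\theta'+1)|.$$
We call $\{\theta',\theta'+1\}$ the *bracket* of $M$. The point to be found is $\theta^*=\theta^*(M)$, the minimizer of $|M|$. With $\bar M$ the linear interpolation of $M$, put
$$d(M)=\min\{-\bar M(\theta^*-\tfrac12),\ \bar M(\theta^*+\tfrac12)\}>0.$$

At time $n$, a *procedure* chooses an integer $\xi_n$, observes $Y_n=M(\xi_n)+e_n(\xi_n)$, and announces an estimate $\theta_n$. Its choices may depend on the observations already made and on auxiliary randomization. The random functions $e_n$ are independent. Each theorem uses one of two assumptions, the second being a special case of the first.

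**Assumption A.** $E\exp(\lambda e_n(x))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$ and all $n,x$.

**Assumption B.** Every $e_n(x)$ is normal with mean $0$ and variance $\sigma^2>0$.

$W_n$ will be the number of observations among the first $n$ that are taken outside the bracket. A procedure *settles* if $W_n$ is a.s. bounded for every $M\in\mathfrak M$. Its *exponent* and its *efficiency* are
$$I(M)=\liminf_{n\to\infty}-\frac1n\log P_M(\theta_n\ne\theta^*),\qquad \operatorname{eff}=\inf_{M\in\mathfrak M}\frac{I(M)}{d(M)^2/2\sigma^2}.$$
Under B, the denominator is the supremum of $I(M)$ over the procedures that are consistent on $\mathfrak M$ (Remark 1).

We show that, under B, **the largest efficiency of a settling procedure is exactly $3/4$**, whereas at least $8/9$ is possible if a third point may be observed forever. To exceed $3/4$, a procedure must for some $M$ take a nonvanishing fraction of its observations outside the bracket.

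## 2. EARLIER PROCEDURES AND ERROR BOUNDS

**Procedures on the integers.** Dupač and Herkenrath [8] compare Derman's up-and-down procedure [6], Mukerjee's isotonic procedure [11], and their own interpolated and rounded Robbins–Monro procedure [7]. Under the respective assumptions, the last two eventually observe only in the bracket. Derman's does not, and this is counted in [8], following Mukerjee, as a loss of efficiency. Error probabilities are proposed in [8] as a further means of comparison. The only result reported there is a bound $e^{-cn}$ for the third procedure, under additional assumptions. Theorems 1 and 2 below determine the best constant that a settling procedure can guarantee for normal errors.

**Dose finding.** In this application $\theta^*$ is the dose whose response is closest to a target. Azriel, Mandel and Rinott [2] showed that no design concentrates a.s. on $\theta^*$ alone for all response curves, while consistent estimation is compatible with concentration on two doses.

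Garivier, Ménard and Rossi [9] found the optimal expected duration of an experiment with a prescribed error level. Their optimal allocation is supported by $\theta^*$ and its two neighbours, so the use of a third point is known for that criterion. For a prescribed number of observations, Aziz, Kaufmann and Riviere [1] give an exponential bound that does not exploit monotonicity, and they ask about optimal allocations.

**Locating the bracket.** On a finite lattice, Cheshire, Ménard and Carpentier [5] place the minimax exponent for this related problem between $1/48$ and $1$ times $\min|M|^2/\sigma^2$. For binary answers with a known error rate, the subject goes back to Berlekamp [3] and to Burnashev and Zigangirov [4]. The constant $8/9$ in Theorem 3 is the normal counterpart of Berlekamp's zero-rate exponent, and Lemma 4 is a weighted form of the one-third threshold for searching with lies [3], [12]. We include that theorem to show that the ceiling $3/4$ is caused by settling.

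**The criterion.** Worst-case normalized exponents are studied for best arm identification by Komiyama, Tsuchiya and Honda [10]. They describe the optimum implicitly, as a limit of games played in batches. We follow them in reducing an error bound to a pathwise inequality for batch means. The change of measure in Lemma 1 is standard.

## 3. A LOWER BOUND AND TWO PROCEDURES

Two deterministic lemmas used in this section are postponed to Section 4.

**Theorem 1.** *Assume B and let $0\le w\le\frac12$. Suppose that $P_M(W_n>(w+\varepsilon)n)\to0$ for every bounded $M\in\mathfrak M$ and every $\varepsilon>0$. Then*
$$\operatorname{eff}\le\frac{3-4w}{4(1-w)^2}.\tag{1}$$
*In particular, $\operatorname{eff}\le3/4$ for every settling procedure.*

Both of our procedures work in stages $j=1,2,\dots$. They keep a position $X_j\in\mathbb Z$ and an account $S(x)$ at every integer $x$. Initially $X_1=0$ and $S\equiv0$. Stage $j$ consists of $m_j$ observations, whose average is denoted by $y_j$.

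If $y_j=0$, position and accounts stay unchanged. Otherwise put
$$x=X_j,\qquad x'=x-\operatorname{sign}y_j,\qquad Z=S(x)+S(x')+m_jy_j.$$
If $|x'|>\sqrt j$, the stage is called *blocked*, and again nothing changes. In the remaining case,
$$X_{j+1}=x'\ \text{ if }Zy_j>0,\qquad X_{j+1}=x\ \text{ otherwise},$$
and the accounts are updated as specified below. $J=J(n)$ denotes the number of stages completed by time $n$.

**Procedure I.** Stage $j$ consists of $m_j=j$ observations at $X_j$. Of the points $x,x'$, the one equal to $X_{j+1}$ gets the account $0$, and the other gets the account $Z$. Put
$$Q(N)=\sum_{j\le J}j\,(y_j-N(X_j))^2,\qquad R(k)=\inf\Big\{\frac{Q(N)}{d(N)^2}:N\in\mathfrak M,\ \theta^*(N)=k\Big\}.$$
The estimate $\theta_n$ is the smallest minimizer of $R(k)$ over the integers $|k|\le J^{1/4}$.

The number $R(k)$ comes from an isotonic regression with a free scale. It is the minimum of $\sum j(sy_j-N(X_j))^2$ over $s\ge0$ and nondecreasing $N$ with $\bar N(k-\frac12)\le-1$ and $\bar N(k+\frac12)\ge1$.

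**Procedure II.** Stage $j$ consists of $j$ observations at $X_j$ and $j$ at $X_j+1$, so $m_j=2j$. The update adds $m_jy_j$ to $S(x)$. The estimate is $\theta_n=X_{J+1}+1$ if $S(X_{J+1})<0$ after stage $J$, and $\theta_n=X_{J+1}$ otherwise.

Neither procedure needs to know $\sigma$, $d(M)$ or the total number of observations.

**Theorem 2.** *Under A, Procedure I settles, and for every $M\in\mathfrak M$,*
$$P_M(\theta_n\ne\theta^*)\le\exp\Big(-\frac34\cdot\frac{d(M)^2}{2\sigma^2}\,n+O(n^{3/4})\Big).$$
*Hence, under B, its efficiency is $3/4$, the maximum among settling procedures.*

**Theorem 3.** *Under A, for every $M\in\mathfrak M$, Procedure II a.s. eventually observes only at $\theta^*-1,\theta^*,\theta^*+1$, and*
$$P_M(\theta_n\ne\theta^*)\le\exp\Big(-\frac89\cdot\frac{d(M)^2}{2\sigma^2}\,n+O(n^{3/4})\Big).$$

The constants in the $O$-terms may depend on $M$ and $\sigma$. The probabilistic part of the proofs is contained in two lemmas.

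**Lemma 1.** *Assume B. Let $\tilde P$ be the law of the experiment when the mean $M(\xi_i)$ of $Y_i$ is replaced by $M(\xi_i)+\delta_i$, where $\delta_i$ is a function of $i$ and $\xi_i$ with $|\delta_i|\le C$. Let $\mathcal E$ be an event decided by time $n$, such that $\tilde P(\mathcal E)\ge\frac14$ and $\sum_{i\le n}\delta_i^2\le V$ on $\mathcal E$. Then*
$$P_M(\mathcal E)\ge\tfrac18\exp\big(-V/2\sigma^2-C\sqrt{8n}/\sigma\big).$$

**Lemma 2.** *Assume A. Put $\mu(x)=M(x)$ for Procedure I and $\mu(x)=\bar M(x+\frac12)$ for Procedure II. Then*
$$P_M\Big(\sum_{j\le J}m_j(y_j-\mu(X_j))^2\ge z\Big)\le n^{J/2}\exp\Big(-\Big(1-\frac1n\Big)\frac z{2\sigma^2}\Big).\tag{2}$$
*Almost surely, only finitely many stages are blocked, and $X_j$ eventually stays in the pair of integers between which $\mu$ changes sign.*

*Proof of Lemma 1.* Up to time $n$,
$$\log\frac{d\tilde P}{dP_M}=\frac1{2\sigma^2}\sum\delta_i^2+\frac1{\sigma^2}\sum\delta_i\,(Y_i-M(\xi_i)-\delta_i).$$
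Under $\tilde P$, the second term is a centred martingale with variance at most $C^2n/\sigma^2$. It therefore exceeds $C\sqrt{8n}/\sigma$ with probability at most $\frac18$. Integrate $dP_M/d\tilde P$ over the rest of $\mathcal E$. ∎

*Proof of Lemma 2.* Put $\zeta_j=\sqrt{m_j}\,(y_j-\mu(X_j))/\sigma$. Conditionally on the earlier stages, $Ee^{\lambda\zeta_j}\le e^{\lambda^2/2}$. Hence, for $0\le\lambda<1$ and an independent standard normal $G$, still conditionally,
$$Ee^{\lambda\zeta_j^2/2}=Ee^{\sqrt\lambda\,\zeta_jG}\le Ee^{\lambda G^2/2}=(1-\lambda)^{-1/2}.$$
Markov's inequality with $\lambda=1-1/n$ gives (2).

We always have $|X_j|\le\sqrt{j-1}$. So a blocked stage has $|X_j|>\sqrt j-1$ and $X_jy_j<0$. Consequently, if stage $j$ is blocked and $N\in\mathfrak M$ satisfies $|\theta^*(N)|\le\sqrt j-1$, then
$$y_j\bar N(u)<0\quad\text{and}\quad|\bar N(u)|\ge d(N)\qquad\text{for }u=X_j,\ X_j+\tfrac12.\tag{3}$$

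Let $\Delta=\min|\mu|>0$. By the Borel–Cantelli lemma, a.s. $|y_j-\mu(X_j)|<\Delta/2$ for all large $j$. Then $y_j$ has the sign of $\mu(X_j)$. By (3), blocking ceases, and every move is directed towards or across the sign change of $\mu$.

While the position rests at $x$, each stage adds $m_jy_j$ to $S(x)+S(x')$. Thus $Zy_j>0$ occurs after finitely many stages, and the position moves. It therefore reaches the stated pair and never leaves it. ∎

*Proof of Theorem 1.* Denote the right side of (1) by $\tau$, and put
$$a=(1-w)\tau=1-\frac1{4(1-w)}.$$
Then $\frac12\le a\le\frac34$ and $4a(1-a)=\tau\le1$.

Take $K\ge1$, $0<\varepsilon<\frac14$, and a strictly increasing $h:\mathbb Z\to(-1,0)$. Define $M_0,M_1,M_2$ by adding $\varepsilon h$ to the rows of Table 1.

Table 1

| | $x\le-2$ | $x=-1$ | $x=0$ | $x\ge1$ |
|---|---|---|---|---|
| $M_0$ | $-3$ | $0$ | $0$ | $3K$ |
| $M_1$ | $-3$ | $1$ | $1$ | $3K$ |
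| $M_2$ | $-2aK$ | $-2aK$ | $-2(1-a)K$ | $3K$ |

All three are bounded members of $\mathfrak M$. The bracket of $M_0$ is $\{0,1\}$, and
$$\theta^*(M_1)=-1,\quad d(M_1)\ge1-\varepsilon,\qquad\theta^*(M_2)=0,\quad d(M_2)\ge K-\varepsilon.$$

Let $\tilde P$ generate the first $m=[\tau n]$ observations from $M_0$ and the remaining ones from $M_1$. Relative to $M_1$, we always have $\sum\delta_i^2\le\tau n$.

Relative to $M_2$, we have $|\delta_i|\le2(1-a)K+3$ if $\xi_i\ge0$, and $|\delta_i|\le2aK+3$ in any case. Apply the hypothesis to $M_0$ at time $m$. With $\tilde P$-probability tending to one, at least $(a-2\varepsilon)n$ observations are taken in $\{0,1\}$. On this event $\sum\delta_i^2\le vn$, where
$$v=(a-2\varepsilon)\big(2(1-a)K+3\big)^2+(1-a+2\varepsilon)(2aK+3)^2.$$

One of the events $\{\theta_n\ne-1\}$, $\{\theta_n\ne0\}$ has $\tilde P$-probability at least $\frac12$ for infinitely many $n$. Lemma 1 gives $I(M_1)\le\tau/2\sigma^2$ in the first case and $I(M_2)\le v/2\sigma^2$ in the second. Thus
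$$\operatorname{eff}\le\max\Big\{\frac\tau{(1-\varepsilon)^2},\ \frac v{(K-\varepsilon)^2}\Big\}.$$
As $K\to\infty$ and $\varepsilon\to0$, the first term tends to $\tau$, and the second tends to $4a(1-a)^2+4a^2(1-a)=\tau$. ∎

*Proof of Theorem 2.* Settling follows from Lemma 2.

Regard stage $j$ as a divisible weight $j$ located at $X_j$. A piece of it with weight $u$ has *sum* $uy_j$ and contributes $u(y_j-N(X_j))^2$ to $Q(N)$. Two pieces at neighbouring points form a *couple* if the left sum is negative and the two sums cancel.

By induction, the account at the current position is zero, those to its left are nonpositive, and those to its right are nonnegative. We also maintain that each nonzero account is the sum of a single piece located at that point, which we call a *remainder*.

Indeed, consider an unblocked stage with $y_j\ne0$. The account $S(x')$ is zero or has the sign opposite to $y_j$. Cut from the stage and from the remainder at $x'$ two pieces with absolute sums $\min\{j|y_j|,|S(x')|\}$. Unless empty, they form a couple. At most one piece is left over. It has sum $Z$ and lies at the point to which the procedure assigns the account $Z$.

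Thus the first $J$ stages split into couples, blocked stages and remainders. A stage with $y_j=0$ is counted as a couple by itself, with $q=y=y'=0$ in the notation of Section 4. In that notation, every couple contributes its weight times $L(N)$ to $Q(N)$.

There are at most $2\sqrt J+1$ remainders, each of weight at most $J$. The blocked stages with $j<4\sqrt J$ weigh at most $16J$ together. Hence the couples and the later blocked stages have total weight at least $n-C_0n^{3/4}$, with an absolute constant $C_0$.

Let $N,N'\in\mathfrak M$ have different values of $\theta^*$, both at most $J^{1/4}$ in absolute value. By (3), each later blocked stage contributes at least its weight to both $Q(N)/d(N)^2$ and $Q(N')/d(N')^2$. By Lemma 3, applied to a couple drawn with probability proportional to weight, the couples contribute at least $\frac34$ of their total weight to one of these ratios. Taking infima, we obtain, for any data,
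$$\max\{R(k),R(k')\}\ge\tfrac34(n-C_0n^{3/4})\qquad(k\ne k',\ |k|,|k'|\le J^{1/4}).$$

If $J^{1/4}\ge|\theta^*|$ and $\theta_n\ne\theta^*$, then $R(\theta^*)\ge R(\theta_n)$, and so
$$Q(M)\ge d(M)^2R(\theta^*)\ge\tfrac34d(M)^2(n-C_0n^{3/4}).$$
Now use (2) and $J\le\sqrt{2n}$. The last assertion follows from Theorem 1. ∎

*Proof of Theorem 3.* Here $\mu$ changes sign between $\theta^*-1$ and $\theta^*$, so the first assertion follows from Lemma 2. Also $|\mu|\ge d=d(M)$ everywhere.

Suppose $\theta_n\ne\theta^*$, and apply Lemma 4 with $k=\theta^*$. Its true stages are the unblocked ones in which $y_j$ has the sign of $\mu(X_j)$. From $(|y_j|-d/3)^2\ge0$ we get
$$(y_j-\mu(X_j))^2\ge\begin{cases}(d-|y_j|)_+^2\ge\frac89d^2-\frac43d|y_j|&\text{for a true stage,}\\[2pt](d+|y_j|)^2\ge\frac89d^2+\frac83d|y_j|&\text{for a false stage.}\end{cases}$$
The left side is at least $d^2$ if $y_j=0$. By (3), the same holds for blocked stages with $\sqrt j\ge|\theta^*|+1$.

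Multiply by $m_j$ and sum, omitting the earlier blocked stages and the stages struck out in Lemma 4. The omitted stages contain $O(J^{3/2})$ observations. By that lemma, the terms containing $|y_j|$ have a nonnegative total. Hence
$$\sum_{j\le J}m_j(y_j-\mu(X_j))^2\ge\tfrac89d^2\big(n-O(n^{3/4})\big),$$
and (2) applies. ∎

**Remark 1.** Assume B, and call a procedure consistent if its error probability tends to zero for every member of $\mathfrak M$. The supremum of $I(M)$ over consistent procedures is $d(M)^2/2\sigma^2$, whether or not settling is required.

For the upper bound, suppose by symmetry that $d(M)=\bar M(\theta^*+\frac12)$. Lower $M$ by $b>d(M)$ at all $x\le\theta^*+1$. For all but countably many $b$, this gives a member of $\mathfrak M$ with a different $\theta^*$. Lemma 1 yields $I(M)\le b^2/2\sigma^2$.

For the converse, modify Procedure I so that it announces $\theta^*(M)$ whenever $Q(M)<(1-\varepsilon)nd(M)^2$. By (2), $I(M)\ge(1-\varepsilon)d(M)^2/2\sigma^2$. To check consistency, let the true function be $N$ with $\theta^*(N)\ne\theta^*(M)$. Then $Q(N)/n\to0$ in probability. By Lemma 2 and (4) below, all but $o_P(n)$ of the weight lies in couples with $|x+q-\theta^*(N)|<\frac12$. These have $L(M)\ge d(M)^2$, so the modification acts with probability tending to zero.

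Settling therefore costs nothing at any one function named in advance. The loss arises when one procedure has to serve all of $\mathfrak M$.

**Remark 2.** Assume B, and suppose that for every bounded $M\in\mathfrak M$ the fraction of observations at each end of the bracket tends to $\frac12$ in probability. This holds for Mukerjee's design and for version (i) of the Robbins–Monro design in [8], which eventually observe both ends in every step. Then $\operatorname{eff}\le\frac12$, whatever estimate is used.

Indeed, if $\operatorname{eff}>0$, then $P_{M_0}(\theta_n=0)\to1$. Lemma 1 with $\tilde P=P_{M_0}$, $M=M_1$ and $V=(\frac12+\varepsilon)n$ gives $\operatorname{eff}\le(\frac12+\varepsilon)/(1-\varepsilon)^2$.

**Remark 3.** The constants carry over to quantal responses $Y_n=\pm1$ with mean $M(\xi_n)$, if efficiency is defined with $\sigma=1$ and over functions with $|M|<1$. Assumption A then holds by Hoeffding's lemma.

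For Theorem 1, multiply $M_0,M_1,M_2$ by a common factor so that they are bounded by a small $b$. The log-likelihood ratio in Lemma 1 has bounded increments with conditional means at most $\delta_i^2/(2(1-b^2))$. The same proof gives (1) with an extra factor $1/(1-b^2)$, and we let $b\to0$.

## 4. TWO DETERMINISTIC INEQUALITIES

A *couple* is now described by a quadruple $(x,q,y,y')$ with
$$x\in\mathbb Z,\qquad0\le q\le1,\qquad y\le0\le y',\qquad(1-q)y+qy'=0.$$
Here $y,y'$ are the averages at $x,x+1$, and $1-q,q$ are their shares of the weight. Put
$$L(M)=(1-q)(M(x)-y)^2+q(M(x+1)-y')^2.$$
By Jensen's inequality,
$$L(M)\ge\bar M(x+q)^2.\tag{4}$$

**Lemma 3.** *Let $M,N\in\mathfrak M$ with $\theta^*(M)\ne\theta^*(N)$. For every random couple taking finitely many values,*
$$\max\Big\{\frac{EL(M)}{d(M)^2},\ \frac{EL(N)}{d(N)^2}\Big\}\ge\frac34.$$

**Lemma 4.** *Run Procedure II on arbitrary data up to time $n$, and let $k\ne\theta_n$ be an integer. Call an unblocked stage with $y_j\ne0$ true if $y_j(X_j+\frac12-k)>0$, and false otherwise. Strike out the last true stage at each position. Then the sum of $m_j|y_j|$ over the remaining true stages is at most twice the sum over the false stages.*

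*Proof of Lemma 3.* Let $k=\theta^*(M)<l=\theta^*(N)$, and put
$$t=d(M),\quad t'=d(N),\quad r=t'/t,\quad c=L(M)/t^2,\quad c'=L(N)/t'^2,$$
$$s=\frac{M(k+1)-M(k)}{2t},\qquad s'=\frac{N(l)-N(l-1)}{2t'}.$$
For $0\le q\le1$, the definition of $d$ gives
$$\bar M(k+q)\ge t\big(1+s(2q-1)\big),\qquad-\bar N(l-1+q)\ge t'\big(1-s'(2q-1)\big).\tag{5}$$

Call a couple *left* if $x<k$, *middle* if $k\le x<l$, and *right* if $x\ge l$. Put $z=-1$, $z=2q-1$ and $z=1$ in the respective cases.

The problem is invariant under the reflection that replaces $M,N$ by $-N(-\,\cdot),-M(-\,\cdot)$ and $(x,q,y,y')$ by $(-x-1,1-q,-y',-y)$. This interchanges left with right, $c$ with $c'$, and $s$ with $s'$. It turns $r$ into $1/r$ and $z$ into $-z$.

(i) *Bounds for one couple.* For $\eta\ge0$, define $g_r(\eta)=r\eta+r^2\eta^2/4$ if $r\ge\frac12$, and $g_r(\eta)=0$ otherwise. We claim that, with some $\eta\ge0$ depending on the couple,
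$$\begin{array}{lll}\text{left:}&c\ge(1-s-\eta)_+^2,&c'\ge(1+s')^2+g_{1/r}(\eta);\\ \text{middle:}&c\ge(1+sz)_+^2,&c'\ge(1-s'z)_+^2;\\ \text{right:}&c\ge(1+s)^2+g_r(\eta),\quad&c'\ge(1-s'-\eta)_+^2.\end{array}\tag{6}$$
The middle line follows from (4), (5) and monotonicity. The first line is the reflection of the third. So consider a right couple, and put
$$f=qy'=-(1-q)y\ge0,\qquad\eta=2(f/t'-q)_+.$$

If $x>l$, then $c'\ge1$ by (4). If $x=l$, then
$$\begin{aligned}\sqrt{L(N)}&\ge(1-q)(y-N(l))+q(N(l+1)-y')\\&=-N(l)+2q\bar N(l+\tfrac12)-2f\ \ge\ t'(1-s'-\eta).\end{aligned}$$
This proves the bound on $c'$.

Both $M(x)$ and $M(x+1)$ are at least $b=(1+s)t$. Hence (4) proves the bound on $c$ if $\eta=0$ or $r<\frac12$. In the remaining case we use
$$(1-q)(M(x)-y)^2\ge(1-q)(b-y)^2\ge(1-q)b^2+2bf+f^2$$
and, from $v^2\ge2(b-t)v-(b-t)^2$,
$$q(M(x+1)-y')^2\ge q(b^2-t^2)-2(b-t)f.$$
Adding, we get $c\ge(1+s)^2+2f/t-q+(f/t)^2$. Since $f/t=r(q+\eta/2)$ and $2r\ge1$, this is at least $(1+s)^2+g_r(\eta)$. Thus (6) holds.

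(ii) *Averaging.* Suppose that $Ec<\frac34$ and $Ec'<\frac34$. By reflection, we may assume $Ez\ge0$. Put
$$\beta=P(\text{left}),\quad\alpha=1-\beta,\quad\lambda=E(\eta\mid\text{left}),\quad\varphi=(1-\lambda)_+,\quad\varrho=E(\eta1_{\text{right}}),$$
with $\lambda=0$ if $\beta=0$. As $Ez\le1-2\beta$, we have $\beta\le\frac12$.

By (6), $c\ge2\varphi(1-s-\eta)-\varphi^2$ on left couples, so these contribute at least $\beta\varphi^2-2s\beta$ to $Ec$. On middle couples $c\ge1+2sz$, and on right couples $c\ge1+2s+g_r(\eta)$. The terms containing $s$ add up to $2sEz\ge0$. Therefore
$$\beta\varphi^2+E\big(g_r(\eta)1_{\text{right}}\big)<\gamma,\qquad\text{where }\gamma=\beta-\tfrac14.\tag{7}$$
In particular, $0<\gamma\le\beta/2\le\frac14$.

On middle couples $c'\ge(1-s')_+^2$. Hence (6) and Jensen's inequality give
$$Ec'\ge\beta(1+s')^2+\beta g_{1/r}(\lambda)+\alpha(1-s'-\varrho/\alpha)_+^2.\tag{8}$$

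(iii) *The case $r\le\frac12$.* Here $g_{1/r}(\lambda)\ge2\lambda+\lambda^2$. By (8) and (7),
$$\sqrt{Ec'}\ge\sqrt\beta\,(1+\lambda)\ge\sqrt\beta\,(2-\varphi)\ge2\sqrt\beta-\sqrt\gamma.$$
The Cauchy–Schwarz inequality gives $\sqrt\gamma+\sqrt3/2\le2\sqrt{\gamma+\frac14}=2\sqrt\beta$. So $Ec'\ge\frac34$, a contradiction.

(iv) *The case $r>\frac12$.* Apply
$$\beta u^2+\alpha v^2\ge\alpha\beta(u+v)^2\ge4\alpha\beta(u+v-1)$$
to the first and last terms of (8), for which $u+v\ge2-\varrho/\alpha$. Since $4\alpha\beta=\frac34+2\gamma-4\gamma^2\ge\frac34+\gamma$ and $4\beta\le2$, we obtain
$$\tfrac34>Ec'\ge\tfrac34+\gamma-2\varrho+\beta g_{1/r}(\lambda).$$
By (7), $r\varrho<\gamma-\beta\varphi^2$. Eliminating $\varrho$ gives
$$\beta\big(rg_{1/r}(\lambda)+2\varphi^2\big)<(2-r)\gamma.$$
This forces $r<2$, whence $rg_{1/r}(\lambda)\ge\lambda\ge1-\varphi$. The left side is then at least $\beta(1-\varphi+2\varphi^2)\ge\frac78\beta$. The right side is less than $\frac32\gamma\le\frac34\beta$. This is again a contradiction. ∎

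*Proof of Lemma 4.* At every current position $x$, the accounts satisfy
$$S(v)\le0\ \ (v<x),\qquad S(v)\ge0\ \ (v>x),\qquad-S(x+1)\le S(x)\le-S(x-1).\tag{9}$$
This holds initially. For the induction step, consider by symmetry an unblocked stage with $y_j>0$. It increases $S(x)$, and the position stays precisely when the last inequality of (9) survives. Otherwise the new accounts satisfy $-S(x)<S(x-1)\le0\le-S(x-2)$, which gives (9) at $x-1$.

In particular, the final accounts are nonpositive at $v<\theta_n$ and nonnegative at $v\ge\theta_n$.

Put $U(v)=-S(v)$ for $v<k$ and $U(v)=S(v)$ for $v\ge k$. True stages at $v$ raise $U(v)$, and false ones lower it. Let $H(v)\ge0$ and $-D(v)\le0$ be the largest and smallest values it takes. Let $T(v)$ and $F(v)$ be the sums of $m_j|y_j|$ over the remaining true stages at $v$ and over the false stages at $v$. Then $D(v)\le F(v)$.

The difference $T(v)-F(v)$ is at most the value of $U(v)$ just before the last true stage at $v$. It is nonpositive if there is no such stage. Applying (9) at that moment, we get
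$$T(v)-F(v)\le\begin{cases}D(v+1),&v\le k-2,\\H(k),&v=k-1,\\H(k-1),&v=k,\\D(v-1),&v\ge k+1.\end{cases}$$

Since $\theta_n\ne k$, there is a $v_0\in\{k-1,k\}$ at which the final value of $U$ is nonpositive. There we have the better bound $T(v_0)-F(v_0)\le0$.

Moreover, $U(v_0)$ starts at zero, visits both $H(v_0)$ and $-D(v_0)$, and ends at or below zero. In whichever order the two visits occur, its total descent $F(v_0)$ is at least $H(v_0)+D(v_0)$. Summation yields
$$\sum_v\big(T(v)-F(v)\big)\le H(v_0)+\sum_vD(v)\le\sum_vF(v).\qquad∎$$

Two questions remain open. Under B, the best efficiency of unrestricted procedures lies in $[\frac89,1]$, and we have not determined it. Nor do we know whether (1) is attained for $w>0$. It shows, for instance, that efficiency $\frac89$ is impossible with $w<\frac14$.

#### Summary

A strictly increasing function $M$ on the integers changes sign without vanishing and is observed with independent normal errors of constant variance. The unique minimizer of $|M|$ is sought. Among procedures that eventually observe only the two points enclosing the sign change, the largest fraction of the pointwise optimal error exponent that can be guaranteed for all such $M$ is exactly $3/4$. An explicit procedure attains it. A procedure that keeps observing three points guarantees at least $8/9$. Any procedure guaranteeing more than $3/4$ must, for some $M$, take a nonvanishing fraction of its observations outside the enclosing pair.
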